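# Directed Multiway Separators via Spreading Metrics with Large Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a spreading metric, in the sense of Even, Naor, Rao and Schieber, can keep large *sets* of vertices far apart, and not only single vertices. For partitioning directed graphs we show that it can, and that growing regions from such sets gives better approximations. Given a directed graph with $n$ vertices and edge capacities, a number $k\le n$, and a fixed $\varepsilon>0$, our randomized polynomial time algorithm removes edges so that every strongly connected component has at most $(1+\varepsilon)n/k$ vertices. The capacity removed is $O(\sqrt{\log n\log k}+\log k\log\log k)$ times the least capacity that leaves components of at most $n/k$ vertices. The best previous factor was $O(\min\{\sqrt{\log n}\,\log k,\ \log n\log\log n\})$.

When $\log k\le \log n/(\log\log n)^2$, the new factor is $O(\sqrt{\log n\log k})$, which Krauthgamer, Naor and Schwartz obtained for undirected graphs. In this range, for $k\ge 12$, it matches the integrality gap of our semidefinite relaxation. We give three further applications: (1) directed multiway separators with parts of at most twice the ideal size; (2) a factor in which the optimal cost replaces $n$, when all capacities are at least 1; (3) decomposition trees for scaler functions of regular growth, including an $O(\sqrt{d\log n}+d\log d)$ approximation for directed linear arrangement with $d$-dimensional cost, $d\ge2$.

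## 1 Introduction

This paper concerns the starting points of region growing. A *spreading metric* [ENRS00] gives lengths to the edges of a graph, so that every unfinished subproblem contains two distant vertices, and so that its *volume*, the sum of capacity times length over all edges, is at most the optimal cost. The divide step grows a region from one of the two vertices, which we call the *seed*, and cuts along the boundary of the region. The resulting approximation factor is $O(\log n\log\log n)$. The number $n$ appears because a seed may carry only a $1/n$ fraction of the volume. We ask whether a spreading metric can supply much larger seeds, and how much distance must be given up in return.

The natural test case is the last application in [ENRS00]. A *$\rho$-separator* of a directed graph is a set of edges whose removal leaves no strongly connected component with more than $\rho n$ vertices. Let $\rho=1/k$. For constant $k$ this is the directed balanced separator problem, and for $k=n$ it is the feedback arc set problem. The factor of [ENRS00] is the same over this whole range, although the recursion stops at pieces of size $n/k$. One would like the seeds to have comparable size.

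Their linear program cannot deliver a better factor, since on expanders its gap is $\Omega(\log n)$ already for constant $k$ [LR99]. In undirected graphs one passes to a semidefinite program, whose intended solution puts different components at distance 1 [KNS09]. This fails in directed graphs, where edges that go forward in a topological order of the components are free. A directed cycle, for example, has a $1/k$-separator of one edge for every $k\le n$.

We therefore use a separate metric for every vertex $w$. It records only which vertices come before the component of $w$ and which come after it. For a subproblem $U$ we average these metrics over $w\in U$. If some small ball of the average is heavy, we find two large seeds at constant distance. If all small balls are light, we find one large seed whose neighborhood of radius $\Omega(\sqrt{\log k/\log n})$ has at most $n/k$ vertices. Cuts of the first kind are cheap, but both sides need further cutting. Cuts of the second kind are expensive, but the region they remove is finished.

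### 1.1 Results

Let $\mathsf{opt}_\nu$ be the minimum capacity of a $\nu$-separator, and let $k=1/\nu$. For fixed $\varepsilon>0$ we find, in expected polynomial time, a $(1+\varepsilon)\nu$-separator of capacity

$$O\left(\sqrt{\log n\log k}+\log k\log\log k\right)\cdot \mathsf{opt}_\nu$$

(Theorem 9). As in [ENRS00], the guarantee is bi-criteria. It improves asymptotically on the previous factors whenever $k\to\infty$ and $k=n^{o(1)}$. For $k=2^{\sqrt{\log n}}$, for instance, the factor drops from $O(\log n)$ to $O(\log^{3/4}n)$.

The first term is forced by the integrality gap of our relaxation, for $12\le k\le n^{c}$ and a constant $c>0$ (Theorem 10). We do not show that the second term is necessary. For $k=n^{\Omega(1)}$, and in particular for feedback arc sets, we obtain no improvement.

The same factor holds for directed $k$-multiway separators if the parts may have twice the ideal size (Corollary 11). When all capacities are at least 1, $\log n$ may be replaced by $\log\mathsf{opt}_\nu$ (Theorem 12).

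Finally, consider the decomposition trees of [ENRS00], in which a cut in a subproblem of size $x$ costs $\mathsf{scaler}(x)$ times its capacity. Suppose that the scaler is positive and non-decreasing, grows by at most a constant factor when $x$ doubles, and at least doubles when $x$ is multiplied by $\Gamma$. Then we approximate the cheapest tree within $O(\sqrt{\log n\log\Gamma}+\log\Gamma\log\log\Gamma)$, with no bi-criteria slack (Theorem 13).

### 1.2 Comparison to prior work

The $\rho$-separator problem is due to Even *et al.* [ENRS99]. For directed graphs and small $\rho$, the factor $O(\min\{\log n\log\log n,\ \log \mathsf{opt}_\nu\log\log \mathsf{opt}_\nu\})$ was obtained in [ENRS00], using the recursion of Seymour [Se95]. The directed low-diameter decompositions of Bringmann *et al.* [BFHL25] also lose $O(\log n\log\log n)$. Anand [An26] recently gave $O(\log n)$ approximations for several directed min-max layout problems. Our Sections 3 and 4 adapt the argument of [Se95, ENRS00], with volume placed on the vertices as in Garg *et al.* [GVY96].

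Agarwal *et al.* [ACMM05] extended the $O(\sqrt{\log n})$ algorithm of Arora, Rao and Vazirani [ARV09] to directed balanced separators. Applying it recursively, as in Simon and Teng [ST97], gives the factor $O(\sqrt{\log n}\,\log k)$. We take from [ACMM05] the device of writing a directed distance as a symmetric distance plus a difference of potentials. Our metrics are akin to the betweenness variables used for linear arrangement [CORST11, JQ26].

Krauthgamer *et al.* [KNS09] obtained $O(\sqrt{\log n\log k})$ for undirected graphs. Their rounding, like the orthogonal separators of Chlamtac *et al.* [ChMM06], bounds the *probability* that two close vertices are separated. Here an edge of length zero may have infinite capacity and endpoints at positive symmetric distance, so we need an actual gap around the seed.

The closest earlier geometric result is due to Chang, Naor and Ren [CNR24, Theorem 3]. In a well spread metric of negative type, it yields two sets of measure $k^{-O(1)}$ at distance $\Omega(\sqrt{\log k/\log n})$. Our Theorem 4 assumes that small balls are light, and makes the second set contain all but an $O(1/k)$ fraction of the space. Its proof applies Gaussian concentration to the largest projection in a ball, an idea from the proofs of the theorem of [ARV09] by Lee [Le05] and Rothvoss [Ro16]. We replace their chaining of matchings by an average over the radius.

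For constant $k$, the factor $O(\sqrt{\log\mathsf{opt}_\nu})$ is due to Feige *et al.* [FHL08] in undirected graphs and to Anand *et al.* [ALLS25] in directed graphs. We use the sampling approach of the latter paper, which goes back to Feige and Mahdian [FM06]. Directed linear arrangement with $d$-dimensional cost was approximated within $O(\sqrt{\log n})$ for fixed $d$ by Charikar *et al.* [CMM07]. Their recursive bisection uses $\Theta(d)$ levels to halve the scaler, which leads to $O(d\sqrt{\log n})$ in general.

Section 2 formulates the paradigm with large seeds. Section 3 gives its divide step, and Section 4 analyzes the recursion. Section 5 proves the geometric theorem that produces seeds. Section 6 presents the relaxation and the applications.

## 2 The paradigm with large seeds

Let $G=(V,E)$ be a directed graph with capacities $c(e)\ge0$ and vertex weights $\mu(v)\ge0$, where $\mu(V)=1$. A set $F\subseteq E$ is a *$\rho$-separator* if every strongly connected component of $(V,E-F)$ has weight at most $\rho$. The subgraph induced by $U\subseteq V$ is $G_U=(U,E_U)$. Inside asymptotic notation, $\log x$ means $\max\{1,\ln x\}$.

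Given lengths $\ell(e)\ge0$, let $\tau=\sum_e c(e)\ell(e)$ be their volume. Let $\mathsf{dist}(S,T)$ be the length of a shortest directed path in $G$ from $S$ to $T$. We replace the diameter guarantee of [ENRS00] by the following property, with parameters $0<\beta\le1/2$ and $\delta,\Delta>0$.

**Seed guarantee.** Given any $U\subseteq V$ with $\mu(U)>\rho$, one of the following can be found in expected polynomial time.

*Far seeds:* sets $S,T\subseteq U$ with $\mu(S),\mu(T)\ge\beta$ and $\mathsf{dist}(S,T)\ge\delta$.

*An isolated seed:* a set $S\subseteq U$ with $\mu(S)\ge\beta$ and $\mu(\{v\in U:\mathsf{dist}(S,v)<\Delta\})\le\rho$.

**Theorem 1:** Given lengths of volume $\tau$ that satisfy the seed guarantee, one can find in expected polynomial time a $\rho$-separator of capacity at most

$$2\tau\cdot\ln\frac2\beta\cdot\left(\frac2\delta\,\ln\log_2\frac2\beta+\frac1\Delta\right).$$

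**Remarks:**

1. The situation of [ENRS00] corresponds to uniform weights, far seeds that are single vertices, $\beta=1/n$ and constant $\delta$.

2. We will have $\beta=k^{-O(1)}$, constant $\delta$, and $\Delta=\Omega(\sqrt{\log k/\log n})$. It matters that the doubly logarithmic term does not multiply $1/\Delta$.

3. As is customary, we treat the solution of semidefinite programs, Gaussian sampling and real arithmetic as exact. We do not optimize constants or running times.

## 3 Partitioning from large seeds

In this section $\tau>0$. Define the volume of a set $U\subseteq V$ by

$$\mathsf{vol}(U)\triangleq\tau\mu(U)+\sum_{e\in E_U}c(e)\ell(e).$$

Thus $\mathsf{vol}(V)=2\tau$, and every seed has volume at least $\beta\tau$.

Fix $U$ with $\mu(U)>\rho$, and write $\mathsf{vol}^*=\mathsf{vol}(U)$. For a seed $S$ and a radius $t\ge0$, let $R(t)=\{v\in U:\mathsf{dist}(S,v)\le t\}$. Let $C(t)$ be the set of edges from $R(t)$ to $U-R(t)$, and define

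$$W(t)\triangleq\mathsf{vol}(R(t))+\sum_{e=(x,y)\in C(t)}c(e)\,(t-\mathsf{dist}(S,x)).$$

An edge of $C(t)$ contributes between $0$ and $c(e)\ell(e)$ to this sum. Hence

$$\beta\tau\le \mathsf{vol}(R(t))\le W(t),\qquad \mathsf{vol}(U-R(t))\le\mathsf{vol}^*-W(t).\tag{1}$$

The function $W$ is piecewise linear with slope $c(C(t))$, and its jumps are upward. Set

$$L_1\triangleq\frac2\delta\ln\log_2\frac2\beta,\qquad L_2\triangleq\frac1\Delta\ln\frac2\beta .$$

**Theorem 2:** Given far seeds or an isolated seed in $U$, one can find in polynomial time a non-empty set $R\subsetneq U$, a number $W\ge\beta\tau$, and a set $C$ that consists of all edges of $G_U$ leaving $R$ or of all edges of $G_U$ entering $R$. They satisfy $\mathsf{vol}(R)\le W$ and $\mathsf{vol}(U-R)\le\mathsf{vol}^*-W$, and also:

(i) for far seeds, $W\le\mathsf{vol}^*/2$ and $c(C)\le L_1W\ln(\mathsf{vol}^*/W)$;

(ii) for an isolated seed, $\mu(R)\le\rho$ and $c(C)\le L_2W$.

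**Proof:** Consider first an isolated seed. Since $\beta\tau\le W(t)\le2\tau$,

$$\int_0^\Delta\frac{c(C(t))}{W(t)}\,dt\le\ln\frac2\beta .$$

So some $t<\Delta$ has $c(C(t))\le L_2W(t)$. The region $R(t)$ contains $S$ and has weight at most $\rho<\mu(U)$. Together with (1), this proves (ii).

For far seeds, define $R_{rev}(t)$ and $W_{rev}(t)$ by growing a region from $T$ in the reversed graph. We use the following lemma, proved below.

**Lemma 3:** If $t,t'<\delta/2$, then $W(t)+W_{rev}(t')\le\mathsf{vol}^*$.

By the lemma, one of the two functions is at most $\mathsf{vol}^*/2$ on all of $[0,\delta/2)$. By symmetry we may assume that it is $W$. The function $\ln\ln(\mathsf{vol}^*/W(t))$ is non-increasing on this interval, and lies between $\ln\ln2$ and $\ln\ln(2/\beta)$. Integrating its derivative gives

$$\int_0^{\delta/2}\frac{c(C(t))}{W(t)\ln(\mathsf{vol}^*/W(t))}\,dt\le\ln\log_2\frac2\beta .$$

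So the integrand is at most $L_1$ for some $t<\delta/2$. The region $R(t)$ contains $S$ and avoids $T$, which proves (i).

In both cases there are at most $|U|$ distinct regions, and $W$ is linear while the region is unchanged. A suitable radius can therefore be found in polynomial time. □

**Proof of Lemma 3:** The regions $R(t)$ and $R_{rev}(t')$ are disjoint, since $t+t'<\mathsf{dist}(S,T)$. The first volume counts only edges whose tails are in $R(t)$, and the second only edges whose heads are in $R_{rev}(t')$. An edge $e=(x,y)$ counted by both contributes in total

$$c(e)\,\big(t-\mathsf{dist}(S,x)+t'-\mathsf{dist}(y,T)\big).$$

This is at most $c(e)\ell(e)$, because $\mathsf{dist}(S,x)+\ell(e)+\mathsf{dist}(y,T)\ge\delta$. □

## 4 The generic algorithm

We now prove Theorem 1. If $\tau=0$, remove all edges of positive length, at no cost. All distances inside a remaining strongly connected component are zero. By the seed guarantee, its weight is at most $\rho$.

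If $\tau>0$, start with $U=V$. A subproblem with $\mu(U)\le\rho$ is left alone. Otherwise, find seeds, remove the set $C$ given by Theorem 2, and recurse on $R$ and $U-R$. No cycle of $G_U$ that avoids $C$ meets both parts, so the output is a $\rho$-separator. There are fewer than $|V|$ divide steps.

Let $P(U)$ be the capacity removed from $G_U$ in a run of the algorithm. Define the non-decreasing function

$$\Phi(x)\triangleq L_1\,x\ln\max\left\{1,\frac{x}{\beta\tau}\right\}+L_2\,x .$$

We show by induction on $|U|$ that $P(U)\le\Phi(\mathsf{vol}(U))$. If $\mu(U)\le\rho$, then $P(U)=0$. Otherwise there are two cases.

**The case of far seeds.** Both $W$ and $\mathsf{vol}^*-W$ are at least $\beta\tau$. Therefore

$$\begin{aligned}P(U)&\le L_1W\ln\frac{\mathsf{vol}^*}{W}+\Phi(W)+\Phi(\mathsf{vol}^*-W)\\&=L_1W\ln\frac{\mathsf{vol}^*}{\beta\tau}+L_1(\mathsf{vol}^*-W)\ln\frac{\mathsf{vol}^*-W}{\beta\tau}+L_2\mathsf{vol}^*\ \le\ \Phi(\mathsf{vol}^*).\end{aligned}$$

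**The case of an isolated seed.** Here $P(R)=0$, so

$$P(U)\le L_2W+\Phi(\mathsf{vol}^*-W)\le\Phi(\mathsf{vol}^*).$$

We conclude that $P(V)\le\Phi(2\tau)=2\tau\,(L_1\ln(2/\beta)+L_2)$, which is the bound of Theorem 1. □

## 5 Seeds in metrics of negative type

A function $D$ on pairs of points is a *metric of negative type* if it satisfies the triangle inequality and $D(u,v)=\|x_u-x_v\|^2$ for some Euclidean vectors $x_v$. Distinct points may be at distance zero. Such metrics are closed under convex combinations. Since the Gaussian kernel is positive semidefinite, for every $a>0$ the matrix $(e^{-aD(u,v)})$ is the Gram matrix of unit vectors. We write $B(u,r)=\{v:D(u,v)\le r\}$.

The next theorem finds a large set with a light neighborhood. The second measure $\lambda$ lets us prescribe where the set lies.

**Theorem 4:** Let $D$ be a metric of negative type on a set $X$ of at most $N$ points, and let $\mu,\lambda$ be probability measures on $X$. Let $r>0$ and $0<\eta\le e^{-5}$, and suppose that $\mu(B(u,r))\le\eta$ for all $u\in X$. Set

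$$\Delta_0\triangleq10^{-5}\,r\sqrt{\frac{\ln(1/\eta)}{\ln N}}.$$

Then one can find, in expected time polynomial in $N$, a subset $Z$ of the support of $\lambda$ such that

$$\lambda(Z)\ge\eta^{12}\qquad\text{and}\qquad\mu(\{v:D(Z,v)\le\Delta_0\})\le5\eta .$$

**Proof:** Every point has $\mu$-measure at most $\eta$, so $N\ge1/\eta$. Take unit vectors $y_v$ with $\langle y_u,y_v\rangle=e^{-3D(u,v)/r}$, and a standard Gaussian vector $g$. Let $\gamma_v=\langle g,y_v\rangle$ and $M=\max_v|\gamma_v|$. Let $\theta=\sqrt{20\ln(1/\eta)}\ge10$, and define

$$A\triangleq\{v:\gamma_v\ge\theta\},\qquad A'\triangleq\{v:\gamma_v\ge\theta/2\}.$$

We will delete a few points so that $A$ becomes far from $X-A'$. Two lemmas are needed, and their proofs follow this one.

**Lemma 5:** [Smoothing Lemma] There is a function $f:X\to\mathbb R$, depending on $g$, such that:

(a) $\Pr[\,|f(v)-\gamma_v|\ge s\,]\le2e^{-72s^2}$ for all $v\in X$ and $s>0$;

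(b) if $M\le7\sqrt{\ln N}$, then $|f(u)-f(v)|\le16000\sqrt{\ln N}\cdot D(u,v)/r$ for all $u,v\in X$.

**Lemma 6:** $\mathbb E\big[\lambda(A)\,\big(1-\mu(A')/(4\eta)\big)\big]\ge\eta^{11}/2$.

Let $Y=\{v:|f(v)-\gamma_v|\ge\theta/6\}$. By Lemma 5(a), each point lies in $Y$ with probability at most $2e^{-2\theta^2}=2\eta^{40}$. Also, $\Pr[M>7\sqrt{\ln N}]\le2N\cdot N^{-49/2}\le\eta^{20}$. Consider the random variable

$$Q\triangleq\lambda(A)\left(1-\frac{\mu(A')}{4\eta}\right)-\frac{\lambda(Y)+\mu(Y)}{\eta^{20}}-\mathbf 1\big[M>7\sqrt{\ln N}\big].$$

By Lemma 6, $\mathbb EQ\ge\eta^{11}/2-5\eta^{20}\ge\eta^{11}/4$. Since $Q\le1$, the event $Q\ge\eta^{11}/8$ has probability at least $\eta^{11}/8$. The first term of $Q$ is at most $\lambda(A)\le 1$, so on this event

$$\lambda(A)\ge\eta^{11}/8,\qquad\mu(A')\le4\eta,\qquad\lambda(Y)+\mu(Y)\le\eta^{20},\qquad M\le7\sqrt{\ln N}.\tag{2}$$

Form a bipartite graph by joining $u\in A$ to $v\in X-A'$ whenever $D(u,v)\le\Delta_0$. If (2) holds, then $Y$ meets every edge of this graph. Indeed, if $u\in A-Y$ and $v\notin A'\cup Y$, then $f(u)-f(v)>\theta/6$. For an edge, however, Lemma 5(b) gives $f(u)-f(v)\le0.16\sqrt{\ln(1/\eta)}<\theta/6$.

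The algorithm does not need to know $f$. It samples $g$, weights $A$ by $\lambda$ and $X-A'$ by $\mu$, and finds a minimum weight vertex cover $Y'$ of the bipartite graph by a minimum cut computation. It takes $Z$ to be the set of points of $A-Y'$ in the support of $\lambda$.

If (2) holds, then $Y'$ has weight at most $\eta^{20}$, so $\lambda(Z)\ge\eta^{11}/8-\eta^{20}\ge\eta^{12}$. Every point outside $A'$ within distance $\Delta_0$ of $Z$ belongs to $Y'$. Hence the neighborhood of $Z$ has $\mu$-measure at most $4\eta+\eta^{20}\le5\eta$. Both conclusions can be checked, and we repeat until they hold. The expected number of trials is at most $8N^{11}$. □

**Proof of Lemma 5:** Let $b=r/864$, and define

$$m_u(t)\triangleq\max_{v\in B(u,t)}\gamma_v,\qquad\psi(u)\triangleq\frac1b\int_0^bm_u(t)\,dt,\qquad f(u)\triangleq\psi(u)-\mathbb E\,\psi(u).$$

If $D(u,v)\le b$, then $\|y_u-y_v\|^2=2(1-e^{-3D(u,v)/r})\le6b/r=1/144$. Therefore

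$$\psi(u)-\gamma_u=\frac1b\int_0^b\max_{v\in B(u,t)}\langle g,y_v-y_u\rangle\,dt$$

is a $(1/12)$-Lipschitz function of $g$. Its deviation from its mean is $f(u)-\gamma_u$. A $\sigma$-Lipschitz function of a standard Gaussian vector deviates from its mean by $s$ or more with probability at most $2e^{-s^2/(2\sigma^2)}$ [BLM13, Theorem 5.6]. This proves (a).

For (b), let $a=D(u,v)$. The triangle inequality gives $B(u,t)\subseteq B(v,t+a)$, and so $m_u(t)\le m_v(t+a)$. Thus, for every $g$,

$$\psi(u)-\psi(v)\le\frac1b\left(\int_b^{b+a}m_v(t)\,dt-\int_0^am_v(t)\,dt\right)\le\frac{2Ma}b .$$

The same holds with $u$ and $v$ exchanged. Applying this bound to $\psi$ and to its expectation, we get $|f(u)-f(v)|\le2(M+\mathbb EM)a/b$. The standard bound on Gaussian maxima gives $\mathbb EM\le\sqrt{2\ln(2N)}\le2\sqrt{\ln N}$. Part (b) follows, since $18\cdot864<16000$. □

**Proof of Lemma 6:** Let $p=\Pr[\gamma_u\ge\theta]=\mathbb E\,\lambda(A)$. Since $\theta\ge10$,

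$$p\ge\frac{\theta}{1+\theta^2}\cdot\frac{e^{-\theta^2/2}}{\sqrt{2\pi}}\ge e^{-0.55\,\theta^2}=\eta^{11}.$$

If $D(u,v)>r$, then $\langle y_u,y_v\rangle<e^{-3}<0.05$, so $2\gamma_u+\gamma_v$ has variance at most $5.2$. For such a pair,

$$\Pr[u\in A,\ v\in A']\le\Pr[2\gamma_u+\gamma_v\ge2.5\,\theta]\le e^{-0.6\,\theta^2}=\eta^{12}\le\eta p .$$

For each $u$, the remaining points $v$ have $\mu$-measure at most $\eta$, and for them this probability is at most $p$. Summing with weights $\lambda(u)\mu(v)$ gives $\mathbb E[\lambda(A)\mu(A')]\le2\eta p$. The expectation in the lemma is therefore at least $p/2$. □

## 6 Applications

We first construct lengths that satisfy the seed guarantee for directed $\rho$-separators. The other applications are reduced to this one.

### 6.1 $\rho$-separators in directed graphs

**Input:** A directed graph with capacities $c$ and vertex weights $\mu$, of which $N$ are positive. Parameters $\nu=1/k\ge\max_v\mu(v)$ and $0<\varepsilon\le1$, with $\rho=(1+\varepsilon)\nu<1$.

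**Output:** A $\rho$-separator, whose capacity is compared with $\mathsf{opt}_\nu$.

The relaxation has variables $\ell(e)\ge0$ for the edges and $z(u,v)\ge0$ for the pairs of vertices. For every $w\in V$ it also has a *potential* $\pi_w:V\to\mathbb R$ and a metric of negative type $D_w$ on $V$ with values in $[0,1]$.

$$\begin{array}{llr}\min&\sum_{e\in E}c(e)\,\ell(e)&\\[2pt]\text{s.t.}&\forall w\in V,\ \forall e=(x,y)\in E:\ \ D_w(x,y)+\pi_w(x)-\pi_w(y)\le2\ell(e)&\quad(3)\\[2pt]&\forall u,v,w\in V:\ \ D_w(u,v)+D_u(v,w)+D_v(w,u)\ge1-z(u,v)&\quad(4)\\[2pt]&\forall u\in V:\ \ \sum_{v\in V}\mu(v)\,z(u,v)\le\nu&\quad(5)\end{array}$$

This is a semidefinite program of polynomial size. The variable $z(u,v)$ is meant to indicate that $u$ and $v$ share a component. Constraint (4) expresses that among three components in a topological order, one lies between the other two.

Let $K=\max\{k,1/\varepsilon\}$, $\eta=1/(150K)$ and $r=\varepsilon/48$. Let $\Delta_0$ be as in Theorem 4.

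**Lemma 7:** The lengths of any feasible solution satisfy the seed guarantee with $\beta=\eta^{14}$, $\delta=r/2$ and $\Delta=\Delta_0/2$.

**Proof:** Let $\mu(U)>\rho$. Let $X$ be the set of vertices of positive weight in $U$, and let $\mu_U=\mu/\mu(U)$ on $X$. Define

$$D\triangleq\sum_{w\in X}\mu_U(w)D_w,\qquad\pi\triangleq\sum_{w\in X}\mu_U(w)\pi_w .$$

Then $D$ is a metric of negative type with values in $[0,1]$. Averaging (3) over $w$, summing along a path, and using the triangle inequality, we get

$$2\,\mathsf{dist}(u,v)\ge D(u,v)+\pi(u)-\pi(v).\tag{6}$$

Averaging (4) over independent $u,v,w$ drawn from $\mu_U$, and using (5), we get

$$3\,\mathbb E_{u,v}D(u,v)\ge1-\frac{\nu}{\mu(U)}\ge\frac\varepsilon2 .\tag{7}$$

Since $\mu(U)\ge\nu\ge\eta$, it suffices to find seeds of $\mu_U$-measure at least $\eta^{13}$.

*Suppose that some ball $X_1=B(u_0,r)$ in $X$ has $\mu_U(X_1)>\eta$.* By (7) and the triangle inequality, $\mathbb E_vD(u_0,v)\ge\varepsilon/12=4r$. As $D\le1$, the set $X_2=\{v\in X:D(u_0,v)\ge2r\}$ has $\mu_U(X_2)\ge2r\ge\eta$. Moreover, $D(X_1,X_2)\ge r$.

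Let $p_i$ be a weighted median of $\pi$ on $X_i$. Exchanging the names of the two sets if necessary, assume that $p_1\ge p_2$. Take

$$S=\{v\in X_1:\pi(v)\ge p_1\},\qquad T=\{v\in X_2:\pi(v)\le p_2\}.$$

Both sets have $\mu_U$-measure at least $\eta/2$, and $\mathsf{dist}(S,T)\ge r/2$ by (6). They are far seeds.

*Suppose that every ball of radius $r$ in $X$ has $\mu_U$-measure at most $\eta$.* Let $p$ be the largest number with $\mu_U(\{\pi\ge p\})\ge\eta$. Then $\mu_U(\{\pi>p\})<\eta$. Apply Theorem 4 to $\mu_U$, with $\lambda$ equal to $\mu_U$ conditioned on $\{\pi\ge p\}$. We obtain a set $Z\subseteq\{\pi\ge p\}$ with $\mu_U(Z)\ge\eta^{13}$.

By (6), a vertex $v\in X$ with $\mathsf{dist}(Z,v)<\Delta_0/2$ has $\pi(v)>p$ or $D(Z,v)<\Delta_0$. These vertices have total weight at most $\eta+5\eta\le\rho$. So $Z$ is an isolated seed. □

**Lemma 8:** The optimal value $\tau$ of the program is at most $\mathsf{opt}_\nu$.

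**Proof:** Let $F$ be a $\nu$-separator. Number the strongly connected components of $(V,E-F)$ in topological order, and let $i(v)$ be the number of the component of $v$. Let $\ell$ be the indicator of $F$, and let $z(u,v)$ be the indicator of $i(u)=i(v)$. Set

$$\pi_w(v)=\tfrac12\,\mathrm{sign}(i(v)-i(w)),\qquad D_w(u,v)=|\pi_w(u)-\pi_w(v)| .$$

Each $D_w$ is a line metric, and hence of negative type. Constraint (5) holds because $F$ is a $\nu$-separator.

The left side of (3) is at most 2. For an edge outside $F$ it is 0, since $i(x)\le i(y)$.

For (4), assume that $i(u)\ne i(v)$. If $i(u),i(v),i(w)$ are distinct, the term indexed by the middle vertex equals 1. Otherwise two of the three vertices share a component, and the two terms indexed by them equal $1/2$ each. □

Substituting the parameters of Lemma 7 into Theorem 1 gives our main result.

**Theorem 9:** For the input above, one can find in expected polynomial time a $(1+\varepsilon)\nu$-separator of capacity

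$$O\left(\frac1\varepsilon\left(\sqrt{\log N\log K}+\log K\log\log K\right)\right)\cdot\tau,$$

where $K=\max\{k,1/\varepsilon\}$ and $\tau\le\mathsf{opt}_\nu$.

No rounding of this relaxation can improve the first term. The example is a $k$-way variant of the hypercube example for vertex separators in [FHL08].

**Theorem 10:** Let $12\le k\le e^{m/8}$, where $m$ is an integer. There is a directed graph on $n=3\cdot2^m$ vertices of equal weight in which every $(2/k)$-separator has capacity $\Omega(\sqrt{\log n\log k})\cdot\tau$, where $\tau$ is the value of the program for $\nu=1/k$.

**Proof:** For each $x\in\{0,1\}^m$ take three vertices $x,x^-,x^+$, all said to be *located* at $x$, and an edge $x^-\to x^+$ of capacity 1. For each $y$ at Hamming distance at most 1 from $x$, add edges $y\to x^-$ and $x^+\to y$ of capacity $2^m$.

We first give a fractional solution. Let $H(u,v)$ be the Hamming distance between the locations of $u$ and $v$. For all $w$, let $D_w=1-e^{-4H/m}$. This is a metric because $1-e^{-t}$ is increasing, concave and zero at zero. It is of negative type because $(e^{-4H(u,v)/m})$ is a Gram matrix of unit vectors.

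Let $\pi_w$ take the values $0$, $4/m$ and $-4/m$ on $x$, $x^-$ and $x^+$, respectively. Give the edges $x^-\to x^+$ length $4/m$, and all other edges length 0. Then (3) holds, since $D_w\le4H/m$. Let $z(u,v)$ indicate that $H(u,v)<m/4$. Hoeffding's inequality bounds the left side of (5) by $e^{-m/8}\le\nu$. If $z(u,v)=0$, the left side of (4) is at least $2D_w(u,v)\ge2(1-1/e)>1$. Hence $\tau\le4\cdot2^m/m$.

Now consider a $(2/k)$-separator. We show that its capacity is $\Omega(2^m\sqrt{\log k/m})$. We may assume that it contains only edges of capacity 1. Its components partition the cube into sets $A$ of density $\alpha\le6/k\le1/2$. For $x\in A$, let $h_A(x)$ be the number of neighbors of $x$ in the cube that are outside $A$. If $h_A(x)>0$, then the edge $x^-\to x^+$ must be in the separator.

Talagrand's inequality [Ta93] states that, for a universal $c_0>0$ and every subset $A$ of the cube of density $\alpha$,

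$$2^{-m}\sum_{x\in A}\sqrt{h_A(x)}\ \ge\ c_0\,\alpha(1-\alpha)\sqrt{\ln\frac1{\alpha(1-\alpha)}} .$$

Since $h_A\le m$, each part $A$ has $\Omega(|A|\sqrt{\log k/m})$ points with $h_A(x)>0$. Summing over the parts completes the proof. □

### 6.2 Multiway separators

**Input:** A weighted directed graph as above, and an integer $k\ge2$.

**Output:** A minimum capacity set of edges whose removal leaves strongly connected components that can be grouped into $k$ parts of weight $1/k$.

**Corollary 11:** If a solution exists, one can find in expected polynomial time a solution with $k$ parts of weight at most $2/k$, whose capacity is $O(\sqrt{\log N\log k}+\log k\log\log k)$ times the optimum.

**Proof:** An optimal solution is a $1/k$-separator. Apply Theorem 9 with $\varepsilon=1/2$. Fewer than $k$ of the resulting components weigh more than $1/k$, and we put these in different parts. Each other component is added in turn to a currently lightest part, whose weight is at most $1/k$. □

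### 6.3 Separators of small capacity

The factor in [ENRS00] can be bounded in terms of the optimal cost instead of $n$. The same is true here.

**Theorem 12:** Fix $\varepsilon$, and suppose that all capacities in the input of Section 6.1 are at least 1. An algorithm running in expected polynomial time finds a $(1+\varepsilon)\nu$-separator whose capacity, with probability at least $1/2$, is

$$O\left(\sqrt{\log\mathsf{opt}_\nu\cdot\log k}+\log k\log\log k\right)\cdot\mathsf{opt}_\nu .$$

**Proof:** Anand *et al.* [ALLS25, Section 3] prove that in any directed graph, the sets that occur as strongly connected components after deleting at most $q$ vertices form a family of VC-dimension $O(q)$. By subdividing the edges and taking traces on $V$, the same holds for deleting at most $q$ edges. By [VC71], the empirical measure $\mu'$ of $\mathrm{poly}(q,1/\xi)$ independent samples from $\mu$ is then, with probability at least $1/2$, within $\xi$ of $\mu$ on every set of this family.

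If $\mathsf{opt}_\nu>n$, Theorem 9 already gives the bound. Otherwise, suppose that we know a number $t\ge2$ with $\mathsf{opt}_\nu\le t\le2\max\{1,\mathsf{opt}_\nu\}$. Draw the sample with $\xi=\varepsilon\nu/4$ and $q=\lceil(C_0tk)^2\rceil$, for a constant $C_0$ chosen below. Assume that it is accurate.

An optimal $\nu$-separator has at most $t\le q$ edges, so it is a $(\nu+\xi)$-separator for $\mu'$. Apply Theorem 9 to $\mu'$, with parameters $\nu+\xi$ and $\varepsilon/4$. The support of $\mu'$ has size $(C_0tk)^{O(1)}$, so the output has capacity

$$O\left(\sqrt{\log(C_0tk)\log k}+\log k\log\log k\right)\cdot\mathsf{opt}_\nu ,$$

where the implied constant does not depend on $C_0$. This is of the required order, and it is at most $q$ if $C_0$ is large enough. The output then has at most $q$ edges. Consequently each of its components has $\mu$-weight at most $(1+\varepsilon/4)(\nu+\xi)+\xi\le(1+\varepsilon)\nu$.

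The algorithm tries every power of two $2\le t\le2n$, skipping a trial if its program is infeasible. It also applies Theorem 9 to $\mu$ itself, and returns the cheapest valid separator found. □

### 6.4 Decomposition trees

A *decomposition tree* of a directed graph has root $V$, and its leaves are single vertices. The children of a node $U$ form an ordered partition of $U$. The *cut* of $U$ consists of the edges that go from a later child to an earlier one.

**Input:** A directed graph on $n$ vertices with edge capacities, and a positive non-decreasing function $\mathsf{scaler}$ on the positive integers.

**Output:** A decomposition tree that minimizes the sum, over its internal nodes $U$, of $\mathsf{scaler}(|U|)$ times the capacity of the cut of $U$.

**Theorem 13:** Suppose that $\mathsf{scaler}(2x)\le\Lambda\cdot\mathsf{scaler}(x)$ and $\mathsf{scaler}(\Gamma x)\ge2\cdot\mathsf{scaler}(x)$ for all $x$, where $\Gamma\ge2$ is an integer. Then the cheapest decomposition tree can be approximated in expected polynomial time within a factor of

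$$O\left(\Lambda\left(\sqrt{\log n\log\Gamma}+\log\Gamma\log\log\Gamma\right)\right).$$

**Proof:** Let $n_0=n$. While $n_i>1$, let $n_{i+1}$ be the largest positive integer whose scaler is at most $\mathsf{scaler}(n_i)/2$, or 1 if there is none. Then

$$\frac{n_i}{2\Gamma}\le\max\{1,\lfloor n_i/\Gamma\rfloor\}\le n_{i+1}<n_i,\qquad\mathsf{scaler}(n_i)<2\cdot\mathsf{scaler}(n_{i+1}+1).\tag{8}$$

Let $s_i=\lceil n_{i+1}/2\rceil$. At the start of stage $i$, all pieces have at most $n_i$ vertices. To each piece $U$ with $|U|>n_{i+1}$ we apply Theorem 9, with uniform weights, $\nu=s_i/|U|\ge1/(4\Gamma)$ and $\varepsilon=1/2$. The resulting components, in topological order, become the children of $U$. They have at most $n_{i+1}$ vertices each, since $3s_i/2<n_{i+1}+1$.

Let $F_i$ be the union of the cuts of all nodes with more than $s_i$ vertices in an optimal tree. Removing $F_i$ leaves strongly connected components of at most $s_i$ vertices, in $G$ and in every induced subgraph. The pieces are disjoint, so stage $i$ costs at most $\alpha\cdot\mathsf{scaler}(n_i)\cdot c(F_i)$, where $\alpha=O(\sqrt{\log n\log\Gamma}+\log\Gamma\log\log\Gamma)$.

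Consider an edge that the optimal tree cuts at a node of size $x$. It belongs to $F_i$ only if $s_i<x$, and then $n_{i+1}+1\le2x$. By (8), $\mathsf{scaler}(n_i)\le2\Lambda\cdot\mathsf{scaler}(x)$ for every such $i$. These values drop by a factor of at least 2 from one stage to the next, so their sum is at most $4\Lambda\cdot\mathsf{scaler}(x)$. Our tree therefore costs at most $4\Lambda\alpha$ times the optimum. □

### 6.5 Directed linear arrangement with $d$-dimensional cost

**Input:** A directed graph on $n$ vertices with edge capacities, and an integer $d\ge2$.

**Output:** A bijection $h:V\to\{1,\dots,n\}$ that minimizes the sum of $c(e)\,(h(x)-h(y))^{1/d}$ over the *backward* edges, namely the edges $e=(x,y)$ with $h(x)>h(y)$.

The undirected problem of [ENRS00] is the case in which edges come in opposite pairs of equal capacity. The following result concerns this cost function only. Embedding in a $d$-dimensional mesh is a different problem, whose optimum can differ by a logarithmic factor [RV13].

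**Corollary 14:** The problem can be approximated in expected polynomial time within $O(\sqrt{d\log n}+d\log d)$, where the implied constant does not depend on $d$.

**Proof:** Apply Theorem 13 with $\mathsf{scaler}(x)=x^{1/d}$, $\Lambda=2$ and $\Gamma=2^d$, and output the leaves in order. A backward edge lies in the cut of some node $U$, and its endpoints are fewer than $|U|$ positions apart. So the arrangement costs no more than the tree.

It remains to turn any arrangement into a tree of comparable cost. Choose $J$ with $2^J\ge n$, and shift all positions by a uniformly random integer in $[0,2^J)$. The dyadic intervals then define a decomposition tree whose cuts contain only backward edges. A backward edge whose endpoints are $a$ positions apart is cut at an interval of length $2^j$ with probability at most $2a/2^j$. (Positions are counted from 0, so the root interval has length $2^{J+1}$.) Since $d\ge2$, the expected scaler charged to the edge is at most

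$$(2a)^{1/d}+\sum_{j:\,2^j>2a}\frac{2a}{2^j}\cdot2^{j/d}\ \le\ (2a)^{1/d}\left(1+\frac1{1-2^{-1/2}}\right)\ \le\ 7a^{1/d}.$$

Thus the cheapest tree costs at most 7 times the cheapest arrangement. □
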